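# The Size of Spatial Branching Trees for a Nonlinear Flow Problem on Random Cubic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many subproblems spatial branch-and-bound needs to prove that a passive transmission network cannot carry a given nomination. The potential loss in a pipe is proportional to $q|q|^{r-1}$ with $r>1$. Each pipe is relaxed separately by its convex hull, branching points are arbitrary, and bound tightening is free. Our test networks are random cubic graphs on $n$ nodes with identical pipes, one entry, one exit and explicit constant bounds. With high probability, the smallest tree that branches on flows has size $\exp(n^{r/(r+2)+o(1)})$, which is $\exp(n^{1/2+o(1)})$ for gas. Yet a single convex program decides these instances. Branching on the node potentials, which enter the model only linearly, reduces the size to $O(n^{2r+1})$. A polynomial bound of this kind holds for all connected passive networks of uniform height. It also depends polynomially on the ratio of the resistances and on the ratio of the potential range to the margin of infeasibility. The latter dependence cannot be made polylogarithmic.

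**Keywords:** Nonlinear Network Flow; Spatial Branching; Lower Bounds; Random Regular Graphs.

## 1 Introduction

In a gas or water network, the flow through a pipe is a nonlinear function of the potential difference between its ends. Once all discrete decisions are fixed, it remains to check whether given supplies and demands can be transported within the bounds on flows and potentials. Fügenschuh and Humpola [8, 14] call this the *leaf problem*. A general-purpose solver treats it by spatial branching: it replaces each pipe equation by a convex outer approximation, tightens bounds, and splits the domains of the flow variables.

Maugis [16] and Collins et al. [4] showed that the physical flow is the solution of a convex program. Fügenschuh and Humpola derive relaxations of the leaf problem from this fact, and in their experiments these are much faster than spatial branching. Experiments cannot tell whether a better branching rule or more bound tightening would close the gap. Complexity theory does not tell either, since the problem has a convex reformulation.

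Unconditional lower bounds for branch-and-bound go back to Jeroslow [15]. For integer programs with general disjunctions we refer to Dey et al. [5] and to Gläser and Pfetsch [11]. Dey et al. [6] show that branching on variables that are already integral can save an exponential factor. For continuous problems, Du and Kearfott [7] study the clusters of boxes that form around a minimizer. For the leaf problem, whose flow is unique, we know of no earlier superpolynomial lower bound, and of no branching rule with a polynomial guarantee.

In the following we determine the size of the smallest tree that branches on flows for a family of random cubic networks. If the potential loss has exponent $r>1$, this size is $\exp(n^{r/(r+2)+o(1)})$ with high probability (Theorem 1). The lower bound holds for every branching rule, with the exact convex hull of each pipe and unlimited bound tightening. Thus the advantage observed in [8] becomes superpolynomial on these networks, and its exponent is known exactly. Cuts that use the nonlinear equations of several pipes at once are outside our model.

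We then show that branching on potentials gives trees of polynomial size on the same networks, and of pseudo-polynomial size on all connected passive networks of uniform height (Theorem 2). The rule imitates the potential adjustment algorithm of [8]. Polynomial convergence bounds for related iterations are due to Amir et al. [1] and Gan et al. [10]. Finally, we show that "pseudo-polynomial" cannot be improved to "polynomial", even if both kinds of branching are allowed (Theorem 3).

Our lower bounds use the adversary method of Pudlák and Impagliazzo [17]. The closure operation on node sets is of the kind used by Shelah and Spencer [18] and Hrushovski [13]. The idea of extending local solutions along the long paths of a sparse graph appears in Arora et al. [2]. What we add is a way to steer exact nonlinear flows at the optimal rate, an extension argument that preserves this rate, and a matching branching strategy.

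## 2 Mathematical Background

Throughout, $r>1$ is fixed, $\Phi(x):=x|x|^{r-1}$ and $\Psi:=\Phi^{-1}$. Gas corresponds to $r=2$ and water to $r=1.852$. Logarithms have base two. We set
$$\lambda:=\sum_{i\ge0}2^{-ri}=\frac1{1-2^{-r}},\qquad K:=\lambda+2 .$$

### 2.1 The Leaf Problem

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and arbitrarily oriented arcs. Paths and distances ignore the orientation. For $e=(v,w)$ we write $q_{vw}=q_e=-q_{wv}$. We denote by $\Gamma(v)$ the neighbors of $v$, and by $\delta(X)$ the arcs with exactly one end in $X$. Given resistances $\alpha_e>0$ and a nomination $s$ with $\sum_v s_v=0$, the leaf problem is
$$\pi_v-\pi_w=\alpha_e\Phi(q_e)\qquad\forall\,e=(v,w)\in E,\tag{2.1a}$$
$$\sum_{w\in\Gamma(v)}q_{vw}=s_v\qquad\forall\,v\in V,\tag{2.1b}$$
$$\underline q\le q\le\overline q,\qquad\underline\pi\le\pi\le\overline\pi.\tag{2.1c}$$
This is problem (4.3) of [8] for passive pipes at uniform height. Equations (2.1a) and (2.1b) have a solution $(q^*,\pi^*)$, which is unique up to adding a constant to $\pi^*$ [4, 16].

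### 2.2 Spatial Branching Trees

A *box* $B=\prod_e I_e\times\prod_v J_v$ is a product of compact intervals for the flows and potentials. Its *relaxation* $R(B)$ consists of all $(q,\pi)\in B$ that satisfy (2.1b) and
$$(q_e,\pi_v-\pi_w)\in\operatorname{conv}\{(x,\alpha_e\Phi(x)):x\in I_e\}\qquad\forall\,e=(v,w)\in E.$$
Smaller boxes have smaller relaxations.

A *branching tree* for an infeasible instance is a finite rooted tree of boxes whose root is given by (2.1c). Each box $B$ is treated in one of three ways.

- *Pruning.* We have $R(B)=\emptyset$, and $B$ has no child.
- *Branching.* For a variable $x$ and a number $\theta$, the children are $B\cap\{x\le\theta\}$ and $B\cap\{x\ge\theta\}$.
- *Tightening.* There is one child $B'\subseteq B$, possibly empty. Its interval for $\pi_v$ contains all values of $\pi_v$ on $R(B)$. Its interval for $q_e$ contains all values of $q_e$ at those points of $R(B)$ that satisfy (2.1a) on the arc $e$.

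The *size* of the tree is the number of pruned boxes, so tightening is free. Tightening includes interval propagation through (2.1a) and (2.1b), as well as optimization-based bound tightening [12]. A solver that uses polyhedral outer approximations of the convex hulls also produces a tree in this sense. A *flow tree* is a branching tree that branches only on flow variables, as in Figure 2.1 of [8].

### 2.3 Random Cubic Graphs

A random cubic graph is drawn uniformly from the simple 3-regular graphs on $n$ nodes, with $n$ even. "With high probability" means with probability tending to one as $n\to\infty$. For $A\subseteq V$, let $e(A)$ be the number of arcs inside $A$, and let $x(A):=e(A)-|A|$.

**Lemma 1.** *Fix $\beta\in(0,1)$, $\gamma>0$ and $g\in\mathbb N$. With high probability a random cubic graph has the following properties.*

1. *$|\delta(X)|\ge|X|/6$ whenever $|X|\le n/2$. In particular, the diameter is $O(\log n)$.*
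2. *At most $\log n$ nodes lie on cycles of length at most $g$.*
3. *If $\gamma<1-\beta$, then $x(A)\le|A|/(\gamma\log n)$ whenever $|A|\le n^\beta$.*
4. *If $\gamma>1-\beta$, then any two sets of at least $n^\beta$ nodes have distance at most $\gamma\log n$.*

Proof: Statement 1 is due to Bollobás [3], with the constant $2/11$. Statement 2 holds because the expected number of such cycles is bounded [19]. For the rest we use the pairing model. Each node has three points, and the $3n$ points are matched uniformly at random. The result is simple with probability bounded away from zero, and it is then uniform [19].

For statement 3 put $L:=\gamma\log n$. Deleting a node of degree at most one preserves a violation. A violation therefore yields a subgraph of minimum degree at least two with $k\le n^\beta$ nodes and $k+y$ arcs, where $k<Ly$. Exactly $2y$ of its nodes have degree three. For large $n$, the expected number of such subgraphs is at most
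$$\frac{n^k}{k!}\binom k{2y}3^{k-2y}\frac{2^{k+y}(k+y)!}{(3n-3k)^{k+y}}\le2^k\binom k{2y}\Big(\frac kn\Big)^y\Big(1-\frac kn\Big)^{-2k}\le\big(8L^2n^{\beta+\gamma-1}\big)^y .$$
The sum over $y\ge1$ and $k<Ly$ tends to zero.

For statement 4 fix sets $X,Y$ of size $t:=\lceil n^\beta\rceil$. By breadth-first search we expose the first ball around $X$ with at least $n/10$ nodes, and the first ball around $Y$ with at least $t\log^2n$ nodes. Both have at most $n/2$ nodes. If statement 1 holds and the balls are disjoint, they have at least $n/60$ and $t\log^2n/6$ unmatched points, respectively. Reveal the partners of the latter points one at a time. The probability that no pair joins the two balls is at most $(179/180)^{t\log^2n/12}$. There are at most $n^{2t}$ choices of $X$ and $Y$. So with high probability the two balls always meet or are adjacent.

It remains to bound the radii. By statement 1, a ball with at most $n/2$ nodes grows by a factor of at least $19/18$ per step. Hence the second radius is $O(\log\log n)$. Consecutive balls $A\subseteq A'$ satisfy $3|A|-e(A)\le e(A')$. For any fixed $\varepsilon\in(0,1)$, statement 3 thus gives $|A'|\ge(2-o(1))|A|$ as long as $|A'|\le n^{1-\varepsilon}$. The first radius is therefore at most $(1-\beta+O(\varepsilon))\log n$, and we choose $\varepsilon$ small. □

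## 3 The Test Networks

The instance $\mathcal N_n$ consists of a random cubic graph and two distinct, uniformly random nodes, the entry $a$ and the exit $b$. All resistances are one. We set $s_a=3$, $s_b=-3$, and $s_v=0$ elsewhere. The bounds are
$$|q_e|\le3\quad\forall\,e\in E,\qquad|\pi_v|\le K\quad\forall\,v\in V,\qquad\pi_a=\pi_b=0 .$$
This instance is infeasible by a constant margin, because the three arcs at $a$ alone give
$$3(\pi_a^*-\pi_b^*)=\sum_{e\in E}|q_e^*|^{r+1}\ge3.\tag{3.1}$$

**Theorem 1.** *Let $0<\tau<\frac r{r+2}<\tau'$. With high probability, every flow tree for $\mathcal N_n$ has size at least $2^{n^\tau}$, and some flow tree for $\mathcal N_n$ has size at most $2^{n^{\tau'}}$.*

The two bounds are proved in Sections 4 and 5. The exponent has the following informal explanation. An adversary that answers $t$ branchings can let the largest potential rise by only about $1/t$ each time. Starting that close to the maximum, a flow needs about $\frac1r\log t$ arcs to descend by a constant. In a random cubic graph, the balls of this radius around $t$ high nodes can avoid those around $t$ low nodes only while $t^{1+2/r}\lesssim n$.

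The rate of descent comes from the following Harnack-type inequality, which both proofs use. One should read $f_i$ as the flows along a path, and $f_i-f_{i-1}$ as the inflow through the third arc at its $i$-th node.

**Lemma 2.** *Let $p_{i+1}=p_i-\Phi(f_i)$ for $0\le i\le j$. Assume that $p_0,p_1\le M$, and that $p_i+\lambda\Phi(f_i-f_{i-1})\le M$ for $1\le i\le j$. Then $M-p_{i+1}\le\lambda2^{ri}(M-p_1)$ for $0\le i\le j$.*

Proof: Put $y:=\Psi(M-p_1)\ge0$. We show by induction that $f_i\le2^iy$ and $M-p_{i+1}\le\lambda(2^iy)^r$. For $i=0$ this follows from $p_0\le M$ and $\lambda\ge1$. If it holds for $i$, the assumption gives $f_{i+1}-f_i\le2^iy$. Hence $f_{i+1}\le2^{i+1}y$, and
$$M-p_{i+2}\le(\lambda+2^r)(2^iy)^r=\lambda(2^{i+1}y)^r.\qquad\square$$

## 4 A Lower Bound for Branching on Flows

Choose $\beta$ with $\tau<\beta<r/(r+2)$, so that $2\beta/r<1-\beta$. Then choose $\varepsilon>0$ and $\gamma_1,\gamma_2,\gamma_3$ with
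$$(1+2\varepsilon)^2\,\frac{2\beta}r<\gamma_1<\gamma_2<\gamma_3<1-\beta.\tag{4.1}$$
Put $\mu:=2^{1/(1+\varepsilon)}$ and $\kappa:=\lambda/(\mu-1)^r$. We take $\varepsilon$ so small that $\lambda<\kappa\le\lambda+1=K-1$. Further, let
$$t:=\lceil n^\tau\rceil,\qquad L_i:=\gamma_i\log n,\qquad\ell:=\frac\beta r\log n,\qquad h:=\lceil(1+2\varepsilon)\ell\rceil,$$
$$\xi:=n^{-\beta}=2^{-r\ell}=\mu^{-r(1+\varepsilon)\ell}.\tag{4.2}$$
Constants may depend on $r,\tau,\beta,\varepsilon$ and the $\gamma_i$. We assume that $n$ is large and that statements 1–3 of Lemma 1 hold, the last one with $\gamma=\gamma_3$.

### 4.1 Steering a Flow along a Path

A *port* is a triple $(p,f,u)$. It describes an arc that carries the flow $f$ out of a node with potential $p$. The number $u\ge K-1$ is the *ceiling* of that node. The port is *admissible* if
$$|f|\le1,\qquad|p|\le u,\qquad|p-\kappa\Phi(f)|\le u.$$

A *step* passes to the other end of the arc. This node receives the potential $p-\Phi(f)$, the ceiling $u+\xi$, and two new ports whose flows sum to $f$. We require both new ports to be admissible. A *run* is a sequence of steps, each starting from a port created by the previous one. Ceilings will start at $K-1$ and be raised at most $n^\beta$ times, so they never exceed $K$.

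A port is *idle* if $p=f=0$. The *level* of a port is $z:=p-\lambda\Phi(f)$. Its *slack* is $D:=u+\xi-|z|$, except that idle ports have slack $\infty$. Thus a port whose slack exceeds $K+1$ is idle. The level lies between $p$ and $p-\kappa\Phi(f)$, at distance at least $(\kappa-\lambda)|f|^r$ from both. So an admissible port satisfies
$$D\ge\xi+(\kappa-\lambda)|f|^r.\tag{4.3}$$

A *halving step* gives both new ports the flow $f/2$. It can be taken from any admissible port, because $1+2^{-r}\kappa\le\kappa$. It preserves the level, because $1+2^{-r}\lambda=\lambda$. Hence it does not decrease the slack.

**Lemma 3.** *There are constants $C,c>0$ such that the following holds for every admissible port with slack $D$.*

1. *For every $j\ge0$, some run of $j$ steps ends in a port with slack at least $\mu^{r(j-C)}D$.*
2. *For $C\le j<h$, some run of $j$ steps ends with a flow of at least $c\,2^{j-h}$, and some run of $j$ steps ends with a flow of at most $-c\,2^{j-h}$.*

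Proof: An idle port stays idle under halving, and a last step can create the flows $1$ and $-1$. So assume that the port is not idle. Put
$$\omega:=\Big(\frac{D}{2^{r+1}(K+1)}\Big)^{1/r}.$$
Then $2\omega\le1$ and $\kappa(2\omega)^r\le D/2$. By (4.3), a constant number $C_1\ge1$ of halving steps leads to a port $(p,f,u)$ with $|f|\le\omega$ and $|z|\le u-D$. The next node has the potential $p_0=z+(\lambda-1)\Phi(f)$, so $|p_0|\le u-D/2$. Consequently,

$(*)$ every port at this node whose flow has absolute value at most $2\omega$ is admissible.

By symmetry let $p_0\ge0$. We continue the run with
$$f_i:=\min\{\omega\mu^i,\ 1,\ \Psi(p_i)\},\qquad p_{i+1}:=p_i-f_i^r\qquad(i\ge0).$$
Then $0\le p_{i+1}\le p_i$. The two ports at node $0$ are admissible by $(*)$. At node $i\ge1$ the two flows are $f_i$ and $f_{i-1}-f_i$, and both lie in $[-1,1]$. A port with nonnegative flow is admissible there, since $\kappa\le u$.

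Suppose that $f_{i-1}-f_i<0$. The last two terms in the minimum do not increase with $i$, so $f_k=\omega\mu^k$ for all $k<i$. Therefore $\kappa(f_i-f_{i-1})^r\le\lambda f_{i-1}^r$. Since $\mu<2$, we also have
$$p_0-p_i=\frac{f_{i-1}^r-\omega^r\mu^{-r}}{1-\mu^{-r}}\ge\lambda(f_{i-1}^r-\omega^r).$$
Thus $p_i+\kappa(f_i-f_{i-1})^r\le p_0+\lambda\omega^r\le u$, and this port is admissible too.

The level $z_i=p_i-\lambda f_i^r$ is at least $-\lambda\ge1-u$. If $f_i=\Psi(p_i)$, then $z_i\le0$. Otherwise $u-z_i\ge f_i^r=\min\{1,\omega^r\mu^{ri}\}$. In both cases the port with flow $f_i$ has slack at least $\min\{1,\omega^r\mu^{ri}\}$.

Once $\omega\mu^i\ge1$, we have $p_{i+1}=\max\{p_i-1,0\}$, so the port is idle $\lceil K\rceil$ steps later. Hence the slack after $C_1+i+1$ steps is always at least $\omega^r\mu^{r(i-\lceil K\rceil)}$. For $j\le C_1$ we only halve. This proves statement 1.

For statement 2 we apply statement 1 for $j-C_1-1$ steps. If the resulting port is idle, we can end with $\pm1$. Otherwise we halve $C_1$ times and use $(*)$ to end with $\pm\omega$, where $\omega$ is computed from the new slack. As $D\ge\xi$, this $\omega$ is at least a constant times $\mu^j2^{-\ell}$. Finally, $\mu^j2^{-\ell}\ge\mu^{j-h}\ge2^{j-h}$. □

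### 4.2 Extending Partial Solutions

A node set is *small* if it has at most $n^\beta$ elements. An *assignment* on a small set $S$ gives each $v\in S$ a potential $\pi_v$ and a ceiling $u_v\in[K-1,K-1+\xi|S|]$. It also gives a flow to each arc with an end in $S$. We require that

- (2.1b) holds at the nodes of $S$, and (2.1a) holds on the arcs inside $S$;
- the port $(\pi_v,q_{vw},u_v)$ is admissible for all $v\in S$ and $w\in\Gamma(v)$;
- adjacent nodes $v,w\in S$ satisfy $|u_v-u_w|\le\xi$ or $\pi_v=\pi_w=0$.

There are two ways to extend an assignment to nodes with zero nomination. A node with exactly one assigned neighbor can be added by a step. A set of nodes that is entered only through idle ports can be *filled with zeros*: its potentials and flows are zero, and its ceilings are $K-1$.

Put $\partial_L(A):=|A|-Lx(A)$. A small set $S$ is *$L$-closed* if $\partial_L(A)\ge\partial_L(S)$ for all small $A\supseteq S$. An *$L$-closure* of a small set is a small superset that minimizes $\partial_L$. It is $L$-closed.

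An *ear* of $S$ is an inclusion-minimal set $P$, disjoint from $S$, with $x(S\cup P)>x(S)$. Each node of an ear has at least two neighbors in $S\cup P$. Let $L\in\{L_1,L_2\}$, and let $S$ be $L$-closed with $|S|\le n^\beta/2$. Then every ear of $S$ has at least $L$ nodes. This has two consequences.

(T1) A path with both ends in $S$ and fewer than $L$ inner nodes lies in $S$.

(T2) For $2j<L$, the nodes at distance $1,\dots,j$ from $S$ induce disjoint complete binary trees. There is one tree for each arc of $\delta(S)$, and it is joined to $S$ by that arc only.

We also need a counting identity. Suppose that $A\supseteq S$ and that all nodes of $A\setminus S$ have degree at least two in $G[A]$. Let $n_3$ of them have degree three, and let $k$ arcs join $S$ to $A\setminus S$. Summing degrees gives
$$n_3+k=2\,(x(A)-x(S)).\tag{4.4}$$

**Lemma 4.** *Let $S$ be $L_1$-closed, let $A\supseteq S$ be small, and let $s$ vanish on $A\setminus S$. Then every assignment on $S$ extends to $A$.*

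Proof: Fix an integer $m$ with $(1-C/m)(1+2\varepsilon)>1+\varepsilon$, and put $\nu:=\lceil h/m\rceil$. By (4.1) and (4.2),
$$\xi\mu^{r(m-C)\nu}>K+1,\qquad2\nu<L_1/m-3.\tag{4.5}$$

We use induction on $|A|$ and assume that $A\ne S$. A component of $G[A]$ that misses $S$ can be removed and afterwards filled with zeros. A node of $A\setminus S$ of degree one can be removed and afterwards added by a halving step. So assume that neither exists. Then (4.4) applies, and $y:=x(A)-x(S)\ge1$. Closedness gives $|A\setminus S|\ge L_1y$.

The nodes of $A\setminus S$ of degree two form paths, which we call threads. There are at most $(3n_3+k)/2\le3y$ threads. Cut each thread into *blocks* of $m$ consecutive nodes, leaving fewer than $m$ nodes over. Give the nodes in blocks the weight $1/m$, and all other nodes the weight zero. The total weight is at least
$$\frac{L_1y-2y-3(m-1)y}{m}>2\nu y.$$

Start with $H:=S$. As long as $H$ has an ear in $A$ of weight at most $2\nu$, add this ear to $H$. Each addition increases $x(H)$. So $H=A$ could only be reached after at most $y$ additions, which the total weight rules out. The final set $H$ is therefore a proper subset of $A$, and by induction the assignment extends to $H$. Since nodes of ears have degree at least two, each thread lies in $H$ or misses $H$.

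Let $F$ be the set of nodes of $A\setminus H$ that can be reached from $H$ by a path in $G[A]$ whose inner nodes have total weight less than $\nu$. Take a forest of lightest such paths. Each of these paths has weight at most $\nu$ outside $H$. An arc from $F$ to $H\cup F$ that is not in the forest would yield an ear of weight at most $2\nu$, so there is no such arc. A block that meets $F$ is entered after at most $\nu-1$ complete blocks. It therefore lies in $F$, and the forest traverses it from one end to the other.

We assign $F$ from $H$ outwards, using Lemma 3(1) along each block and halving steps elsewhere. An arc from $H\cup F$ to the rest of $A$ comes right after the $\nu$-th block on its path. Its port has slack at least $\xi\mu^{r(m-C)\nu}$, so it is idle by (4.5). We fill the rest of $A$ with zeros. □

### 4.3 The States of the Adversary

Let $Z$ be the set of nodes on cycles of length at most $2g+1$, where the constant $g$ is fixed in the proof of Lemma 5. A *state* $\sigma$ is an assignment on an $L_2$-closed set $S\supseteq Z$ whose *rank* $\partial_{L_2}(S)/\log n$ is at most $t+3$. By Lemma 1(3),
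$$(1-\gamma_2/\gamma_3)\,|S|\le\partial_{L_2}(S).\tag{4.6}$$
Hence $|S|=o(n^\beta)$, and (T1) and (T2) apply.

The *depth* of an arc is the distance from $S$ to its nearer end. We associate with $\sigma$ an interval $Q^\sigma_e\subseteq[-1,1]$ for each arc $e$.

- If $e$ has depth $0$, then $Q_e^\sigma$ consists of the assigned flow.
- If $e$ has depth $j$ with $1\le j<h$, then by (T2) it is reached in $j$ steps from a unique port leaving $S$. We let $Q_e^\sigma$ be the convex hull of all values that such runs give to $q_e$. By compactness, both end points are attained.
- If $e$ has depth at least $h$, then $Q_e^\sigma:=[-1,1]$.

We write $Q^\sigma:=\prod_eQ_e^\sigma$.

**Lemma 5.** *Let $\sigma$ be a state on $S$ of rank at most $t+2$. Consider one of the following prescriptions.*

1. *A node $v$ at distance at least $h$ from $S$ gets the potential $0$ and three outflows in $[-1,1]$ with sum $s_v$. Here $s$ vanishes outside $S\cup\{v\}$.*
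2. *An arc $e$ gets an end point of $Q_e^\sigma$ as its flow. Here $s$ vanishes outside $S$.*

*Then $\sigma$ extends to a state with the prescribed values whose rank is larger by at most one. The vector $s$ need not be balanced.*

Proof: Prescription 2 is trivial at depth $0$. At depth at least $h$ it follows from prescription 1, with the outflows $1,-1,0$ in a suitable order. So in case 2 let $e$ have depth $j$ with $1\le j<h$.

In case 1 put $S_1:=S\cup\{v\}$ and $u_v:=K-1$. The ports at $v$ are admissible and have slack at least one. In case 2 take a run that attains the end point, and let $S_1$ consist of $S$ and the nodes $v_1,\dots,v_j$ of this run. In both cases we have an assignment on $S_1$, and $\partial_{L_2}(S_1)\le\partial_{L_2}(S)+\log n$.

Let $S_2$ be an $L_1$-closure of $S_1$, and put $y:=x(S_2)-x(S_1)$. Then $|S_2\setminus S_1|\le L_1y$. Since $S$ is $L_2$-closed,
$$L_2(y-1)\le|S_2\setminus S|\le L_1y+h.$$
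So $y$ is bounded by a constant that does not depend on $g$. By minimality, all nodes of $S_2\setminus S_1$ have degree at least two in $G[S_2]$. By (4.4), only $O(1)$ of them have degree three.

Wherever $G[S_2]$ continues from a port of $S_1$ as a tree, we can assign it outwards up to any chosen distance. We use Lemma 3(1) along the maximal paths of nodes of degree two, and halving steps at the nodes of degree three. If the initial port has slack $D$, then after $k$ steps all ports leading further into $S_2$ have slack at least
$$\mu^{r(k-C_2)}D,\tag{4.7}$$
where $C_2$ is a constant. We fix $g$ such that $\mu^{r(g-C_2)}>K+1$. Now we extend the assignment to $S_2$.

*Case 1.* We assign the nodes of $S_2$ within distance $\lceil(1+\frac32\varepsilon)\ell\rceil$ of $S$, and those within distance $g$ of $v$. These two regions are disjoint and not adjacent. The first consists of trees by (T2), and the second is a tree because $Z\subseteq S$. By (T1) for $S_2$, the set $S_2$ contains with each of these nodes its path to $S$ or to $v$. By (4.2) and (4.7), all ports into the rest of $S_2$ are idle. We fill the rest with zeros.

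*Case 2.* We first claim that the two new ports at $v_i$ have slack
$$D\ge c'\,2^{r(i-h)}/h\qquad(1\le i\le j),\tag{4.8}$$
with a constant $c'>0$. For $j<C$ this follows from $D\ge\xi$.

Let $j\ge C$, and denote the ports of the run by $(p_i,f_i,u_i)$ for $0\le i\le j$. The run attains an end point, so Lemma 3(2) gives $|f_j|\ge c\,2^{j-h}$. Fix $i\ge1$ and assume by symmetry that $p_i\ge0$. Put $d:=u_i+\xi-p_i\ge\xi$ and $M:=u_j$, so that $M-p_i\le hd$. All potentials of the run, including $p_{j+1}:=p_j-\Phi(f_j)$, are at most $M$. So are the levels of all ports that it creates. We apply Lemma 2 with $p_i$ in the role of $p_1$ and obtain
$$c^r2^{r(j-h)}\le|p_j-p_{j+1}|\le\max\{M-p_j,\,M-p_{j+1}\}\le\lambda2^{r(j-i+1)}hd.$$
By (4.3), a port at $v_i$ with flow $f$ and slack $D$ satisfies $d\le D+\lambda|f|^r=O(D)$. This proves (4.8).

Put $h':=\lceil(1+2\varepsilon)h\rceil$. By (4.1) we have $2h'<L_1$. So (T1) and (T2) allow us to assign all nodes of $S_2$ within distance $h'$ of $S$. Starting from a port of $S$, we end in idle ports by (4.2) and (4.7). Starting from a port at $v_i$, we take $h'-i$ steps. By (4.7) and (4.8), the logarithm of the final slack is at least
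$$r\Big(\frac{h'-i}{1+\varepsilon}+i-h\Big)-O(\log h)\ \ge\ \frac{r\varepsilon h}{1+\varepsilon}-O(\log h).$$
This tends to infinity, so these ports are idle as well. We fill the rest of $S_2$ with zeros.

In both cases, Lemma 4 now extends the assignment to an $L_2$-closure $S'$ of $S_2$. We have $\partial_{L_2}(S')\le\partial_{L_2}(S_2)\le\partial_{L_2}(S_1)$, which gives the bound on the rank. □

**Lemma 6.** *Let $\sigma$ be a state on $S$, and let $s$ be balanced and vanish outside $S$.*

1. *If a state $\sigma'$ extends $\sigma$, then $Q^{\sigma'}\subseteq Q^\sigma$.*
2. *The relaxation $R(Q^\sigma\times[-K,K]^V)$ contains a point that agrees with $\sigma$.*

Proof: For statement 1 we only need to consider an arc $e$ whose depth $j$ with respect to $\sigma$ satisfies $1\le j<h$. Let $v_0,\dots,v_{j+1}$ be the path from $S$ that ends with $e$. By (T1), the node set of $\sigma'$ meets it in an initial segment.

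Suppose first that consecutive ceilings on this segment differ by at most $\xi$. Raising ceilings preserves admissibility. So the values of $\sigma'$ on the segment, followed by any run to $e$, form a run from $\sigma$. This gives $Q_e^{\sigma'}\subseteq Q_e^\sigma$.

Otherwise consider the first arc of the segment on which the ceilings differ by more than $\xi$. Both its potentials are zero. Hence a run from $\sigma$ reaches an idle port on this arc. If the arc is $e$, then $Q_e^{\sigma'}=\{0\}\subseteq Q_e^\sigma$. If it precedes $e$, then $Q_e^\sigma=[-1,1]$.

For statement 2 we take halving steps in all trees of (T2), up to the set $T$ of nodes at distance $h$ from $S$. All arcs of depth less than $h$ then satisfy (2.1a), with flows in $Q_e^\sigma$. Each node of $T$ receives a flow of absolute value at most $2^{1-h}$. These amounts sum to zero, because $s$ is balanced.

The remaining arcs form the graph $G'$ induced by the nodes at distance at least $h$ from $S$. Their intervals are $[-1,1]$. The graph of $\Phi$ over $[-1,1]$ is symmetric about the origin and, as $r>1$, is not contained in a line. So its convex hull contains a square $[-c_1,c_1]^2$ with $c_1>0$. It suffices to choose all potential differences and all flows on $G'$ in $[-c_1,c_1]$, independently of each other.

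We let the potentials pass linearly to zero over the next $\lceil K/c_1\rceil$ layers of the trees, and set all other potentials to zero.

For the flows we use Gale's theorem [9]. It states that balanced supplies can be routed with capacity $c_1$ per arc if the total supply of every node set $X$ is at most $c_1|\delta_{G'}(X)|$ in absolute value. By passing to the complement in $G'$ we may assume that $|X|\le n/2$. Put $k:=|X\cap T|$ and $d:=|\delta_{G'}(X)|$. By (T2), the nodes of $T$ are the roots of disjoint binary trees in $G'$ with $31$ nodes each. At least $k-d$ of these trees lie in $X$. Lemma 1(1) gives
$$d+k=|\delta_G(X)|\ge31(k-d)/6.$$
Hence $d\ge2k/3$, and $2^{1-h}k\le c_1d$ for large $n$. □

### 4.4 Counting the Pruned Boxes

**Lemma 7.** *Let $\sigma_0$ be a state of rank at most $3$, and let $s$ be balanced and vanish outside its node set. Let $J=\prod_vJ_v$ be such that $R_\sigma:=R(Q^\sigma\times J)$ is nonempty for all states $\sigma$ that extend $\sigma_0$. Consider a branching tree whose root contains $Q^{\sigma_0}\times J$, and which never branches on a potential $\pi_v$ at an interior point of $J_v$. Then its size is at least $2^t$.*

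Proof: Let $\sigma$ extend $\sigma_0$. We say that a box $B$ *covers* $\sigma$ if $R_\sigma\subseteq B$ and the flow intervals of $B$ contain those of $Q^\sigma$. In this case $R_\sigma\subseteq R(B)$, so $B$ cannot be pruned. By Lemma 6(1), $B$ also covers all extensions of $\sigma$.

We claim that if $B$ covers a state $\sigma$ of rank at most $t+3-i$, then the subtree at $B$ has size at least $2^i$. This is trivial for $i=0$. For $i\ge1$ we use induction on the height of the subtree.

Suppose that $B$ is tightened. The potentials of all points of $R_\sigma$ are kept. By Lemma 5, each end point of $Q_e^\sigma$ is the only element of $Q_e^{\sigma'}$ for some extension $\sigma'$. Any point of $R_{\sigma'}\subseteq R(B)$ has this flow on $e$ and satisfies (2.1a) there. So both end points are kept, and the child covers $\sigma$.

Suppose that $B$ is split on a potential, or on a flow $q_e$ at a point that is not interior to $Q_e^\sigma$. Then one child covers $\sigma$.

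Finally, suppose that $B$ is split at an interior point of $Q_e^\sigma$. Lemma 5 yields two extensions of rank at most $t+3-(i-1)$ that fix $q_e$ at the two end points. Each child covers one of them and contributes at least $2^{i-1}$.

This proves the claim, and the root covers $\sigma_0$. □

*Proof of the lower bound in Theorem 1:* Fill an $L_2$-closure of $Z$ with zeros. As $|Z|\le\log n$ and $x(Z)\ge0$, this is a state of rank at most one for the zero nomination. By (4.6), a state of bounded rank has only $O(2^h\log n)=o(n)$ nodes within distance $h$. So with high probability Lemma 5(1) lets us add the random node $a$, with outflows $1,1,1$. The resulting state does not depend on $b$. With high probability we can therefore also add $b$, with outflows $-1,-1,-1$.

This gives a state $\sigma_0$ of rank at most three with $\pi_a=\pi_b=0$. Let $J$ be given by the potential bounds of $\mathcal N_n$. By Lemma 6(2), the assumptions of Lemma 7 hold for every flow tree. □

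The same proof applies to any wider bounds under which the instance remains infeasible.

## 5 A Matching Branching Strategy

In this section $\beta:=r/(r+2)$. Choose $\gamma>1-\beta$ with $r\gamma/2<\tau'$. This is possible because $r(1-\beta)/2=\beta$. Assume that statements 1 and 4 of Lemma 1 hold, and put
$$k:=\lceil\tfrac\gamma2\log n\rceil,\qquad\eta:=n^{-2}\,2^{-r\operatorname{diam}(G)}.$$
Note that $1/\eta$ is polynomially bounded. The strategy prunes a box as soon as its relaxation is empty, and it needs no tightening. It uses two operations. Each is a sequence of branchings on flows with polynomially many outcomes.

To *measure* an arc $e=(v,w)$, we split its interval into pieces on which $q_e$ and $\Phi(q_e)$ vary by at most $\eta$. Afterwards $|\pi_v-\pi_w-\Phi(q_e)|\le\eta$ holds on the relaxation. A node is *known* if measured arcs connect it to $a$ or $b$. Its potential then varies by at most $n\eta$ over the relaxation.

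To *test* a set of arcs, we split their intervals one after another at $\pm\Psi(1/(2k))$. We stop as soon as an outer piece is reached, and call that arc *steep*. On the relaxation, a steep arc satisfies $|\pi_v-\pi_w|\ge1/(2k)$. If no steep arc is found, all tested arcs satisfy $|\pi_v-\pi_w|\le1/(2k)$.

**Lemma 8.** *Let $v$ be a known node with $\pi_v\ge3/4$ on the relaxation. Let $P$ be a path of length $j\le\operatorname{diam}(G)$ starting at $v$, and let $0<D\le1/4$. After $O(\log^2n)$ adaptive measurements, every point of the relaxation has the following property. If the potential of some node of $P$ differs from $\pi_v$ by at least $D$, then some known node has potential at least*
$$\pi_v+\frac D{\lambda2^{rj}}-n\eta.$$

Proof: From each node of $P$ we start a walk along each of its three arcs, which we measure. Whenever a walk arrives at a node, we measure the other two arcs there. The walk continues along the one that brings the larger inflow, judged by the midpoints of the intervals. Each walk has $\lceil\log(1/\eta)\rceil$ arcs.

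Fix a point of the resulting relaxation, and let $M$ be its largest potential at a known node. If some node of $P$ has potential at least $\pi_v+D$, we are done. Otherwise we shorten $P$ to $v=v_1,\dots,v_{j+1}$, with a possibly smaller $j$, where $v_{j+1}$ is the first node with potential at most $\pi_v-D$. The nodes $v_1,\dots,v_j$ have potentials above $1/2$, so they differ from $a$ and $b$.

Suppose that an arc brings the inflow $f>0$ to $v_i$, where $i\le j$. Consider the walk that starts with this arc. Until it meets $a$ or $b$, flow conservation shows that its successive arcs bring inflows of at least $2^{-m}f-2\eta$, for $m=0,1,\dots$. So the potential increases along the $m$-th arc by at least $2^{-rm}f^r-O(\eta)$. In particular it stays positive, and the walk never meets $a$ or $b$. Summing along the walk gives
$$\pi_{v_i}+\lambda\Phi(f)\le M+O(\eta\log n).$$
For $f\le0$ this inequality is trivial.

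Let $v_0\ne v_2$ be a neighbor of $v_1$, and put $f_i:=q_{v_iv_{i+1}}$. Define numbers $p_i$ by $p_1:=\pi_v$ and $p_i-p_{i+1}=\Phi(f_i)$. They differ from $\pi_{v_i}$ by $O(\eta\log n)$. Hence Lemma 2 applies with some $M'=M+O(\eta\log n)$, and it yields
$$D-O(\eta\log n)\le M'-p_{j+1}\le\lambda2^{rj}(M'-\pi_v).\qquad\square$$

*Proof of the upper bound in Theorem 1:* By a *best node* we mean a known node of largest potential at some arbitrarily chosen point of the current relaxation. We first measure the arcs at $b$ and let $w_1$ be a best node. One of these arcs brings an inflow of at least one, so $\pi_{w_1}\ge3/4$ on the relaxation. Round $i$ consists of three steps.

1. Apply Lemma 8 with $D=1/4$ to a shortest path from $w_i$ to $a$.
2. Test all arcs with both ends within distance $k$ of $w_i$. If a steep arc is found, apply Lemma 8 with $D=1/(4k)$ to shortest paths from $w_i$ to both its ends. Otherwise call the round *flat*.
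3. Let $w_{i+1}$ be a best node.

Passing from the point chosen in step 3 to another point changes $\pi_{w_{i+1}}-\pi_{w_i}$ by at most $2n\eta$. By step 1 and the choice of $\eta$, we thus have $\pi_{w_{i+1}}>\pi_{w_i}$ on all later relaxations. In particular, the nodes $w_i$ are distinct. If the round is not flat, then even
$$\pi_{w_{i+1}}-\pi_{w_i}\ge\frac1{5k\lambda2^{rk}}.$$
Potentials are at most $K$. So only $O(k2^{rk})$ rounds can fail to be flat while the relaxation is nonempty.

We stop after $\lceil n^\beta\rceil$ flat rounds and let $X$ be the set of their nodes $w_i$. Every node within distance $k$ of $X$ has potential at least $1/4$ on the relaxation. Now we repeat the procedure with signs reversed and with $a$ and $b$ exchanged. This gives a set $Y$ of $\lceil n^\beta\rceil$ nodes such that every node within distance $k$ of $Y$ has potential at most $-1/4$. By Lemma 1(4), some node is within distance $k$ of both sets. Hence the relaxation is empty.

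Along any branch there are $O(n^{r\gamma/2}\log n)$ rounds, each with $O(\log^2n)$ operations. The size of the tree is therefore $\exp(O(n^{r\gamma/2}\log^4n))$. For large $n$ this is at most $2^{n^{\tau'}}$. □

## 6 Branching on Potentials

### 6.1 A Pseudo-Polynomial Tree

We return to the general problem (2.1). We call an instance *$\Delta$-infeasible* if one of the following holds:

(i) $\pi_v^*-\pi_w^*\ge\overline\pi_v-\underline\pi_w+\Delta$ for some nodes $v,w$;

(ii) $\pi_v^*-\pi_w^*$ has distance at least $\Delta$ from $\alpha_e\Phi([\underline q_e,\overline q_e])$ for some arc $e=(v,w)$.

Every infeasible instance is $\Delta$-infeasible for some $\Delta>0$.

**Theorem 2.** *Consider a $\Delta$-infeasible instance of (2.1) with maximum degree $d$ and $1\le\alpha_e\le\alpha$. Assume that all potential bounds lie in an interval of length $W\ge\Delta$. Then there is a branching tree that branches only on potentials, tightens only by interval propagation, and has size*
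$$O\big(\alpha\,d^r\,n^{2r+1}\,(W/\Delta)^{r+1}\big).$$

By (3.1), the instance $\mathcal N_n$ is $1$-infeasible whenever its graph is connected. It then has a tree of size $O(n^{2r+1})$, which is $O(n^5)$ for gas.

Proof: Put
$$\varphi:=\frac{(2W)^{1/r-1}\Delta}{4rn^2\alpha^{1/r}},\qquad\theta:=\Big(\frac\varphi{4d}\Big)^r,\qquad F_v(\pi):=\sum_{w\in\Gamma(v)}\Psi\Big(\frac{\pi_v-\pi_w}{\alpha_{vw}}\Big)-s_v.$$
We first split the interval of one node $o$ into at most $\lceil4W/\Delta\rceil$ pieces of length at most $\Delta/4$. Within each piece, let $l$ and $u$ denote the current vectors of lower and upper potential bounds.

Suppose that $F_v(u)\ge\varphi$ for some node $v$. On the part of the box where $\pi_v\ge u_v-\theta$, propagation gives $q_{vw}\ge\Psi((u_v-\theta-u_w)/\alpha_{vw})$. Since $|\Psi(x)-\Psi(y)|\le2|x-y|^{1/r}$, these lower bounds sum to at least $s_v+\varphi/2$. So this part can be pruned. If it is not the whole box, we branch at $u_v-\theta$ and continue with the other part. We proceed symmetrically if $F_v(l)\le-\varphi$. At most $nW/\theta$ such branchings can occur.

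Suppose that neither rule applies. We claim that any two entries of $u-\pi^*$ differ by less than $\Delta/4$. Otherwise there is a nonempty set $X\ne V$ on which all entries exceed those outside $X$ by at least $\Delta/(4n)$. On $[-2W,2W]$ the slope of $\Psi$ is at least $(2W)^{1/r-1}/r$. So for adjacent nodes $v\in X$ and $w\notin X$ we have
$$\Psi\big((u_v-u_w)/\alpha_{vw}\big)\ge q_{vw}^*+n\varphi.$$
As $G$ is connected, $\sum_{v\in X}F_v(u)\ge n\varphi$, and the first rule would apply. This proves the claim. The same argument works for $l-\pi^*$.

Since $u_o-l_o\le\Delta/4$, every potential difference in the box is now within $3\Delta/4$ of the corresponding difference of $\pi^*$. In case (i) this is impossible for a nonempty box. In case (ii) propagation empties the interval of $e$. The size of the tree is thus at most $\lceil4W/\Delta\rceil(nW/\theta+1)$, which is the stated bound. □

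Note that the branching rule uses $\Delta$, but not the solution $\pi^*$.

### 6.2 The Dependence on the Potential Range

Let $\mathcal N'_n(W)$ be the following instance on a random cubic graph with unit resistances. The nomination is zero, and all potentials lie in $[0,W]$. One arc $e_0$ at a uniformly random node has the flow bounds $[1,3]$. All other arcs have the bounds $[-3,3]$. Since $q^*=0$, this instance is $1$-infeasible.

**Theorem 3.** *Let $0<\tau<r/(r+2)$. With high probability, for all $W>0$, every branching tree for $\mathcal N'_n(W)$ has size at least*
$$\min\big\{\lfloor W/(2K)\rfloor,\ 2^{n^\tau}\big\},$$
*even if it branches on both flows and potentials.*

Taking $W=2^n$ shows that no bound polynomial in $n$ and $\log(W/\Delta)$ is possible.

Proof: As in Section 4.4, with high probability Lemma 5 gives a state $\sigma_0$ of rank at most two with $q_{e_0}=1$. Suppose that a tree has size less than $\lfloor W/(2K)\rfloor$. Then it also has fewer branchings than this. So some interval $[2Ki,2K(i+1)]\subseteq[0,W]$ contains no branching point in its interior. Let $J_v$ be this interval for all $v$. Shifting the potentials in Lemma 6(2) shows that $R(Q^\sigma\times J)\neq\emptyset$ for all states $\sigma$ that extend $\sigma_0$. By Lemma 7 the size is at least $2^{n^\tau}$. □

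## 7 Conclusions

On the random cubic networks $\mathcal N_n$, the best tree that branches on flows and relaxes each pipe separately has size $\exp(n^{r/(r+2)+o(1)})$ with high probability. Within this model, no choice of branching points and no amount of bound tightening makes branching on flows competitive with the convex reformulations of [8, 14]. The choice of variables does matter: branching on potentials gives polynomial trees on the same instances.

Our results are asymptotic, and we report no computations. The lower bounds rely on expansion, whereas real transmission networks are close to planar. We do not know the size of the smallest flow trees on planar networks, or whether some other family of networks forces an exponent larger than $r/(r+2)$.
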